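# The complexity of linear regression without correspondences for generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression without correspondences one is given an $m\times n$ matrix $A$ and the entries of $A\xi^*$ in unknown order. For generic $A$, every $\xi^*$ is determined once $m\ge 2n$, but the algorithms known to recover every $\xi^*$ take time exponential in $n$. We show that the complexity of the problem is governed instead by $\kappa=m/(m-n)$. For generic $A$, $m-n\ge2\sqrt m$ and every observation vector, there are at most $2^{O(\kappa)}$ solutions, and they can be listed deterministically in time $2^{O(\kappa)}\mathrm{poly}(m)$. The first exponent has the optimal order, and so does the second under the Exponential Time Hypothesis. Thus the problem is solvable in polynomial time from $m=n+n/\log n$ on, well before its solution becomes unique. For smaller $m-n$ our bounds match up to a logarithmic factor in the exponent. If instead $A$ is arbitrary and $\xi^*$ is generic, we prove that the problem is equivalent to graph isomorphism, and hence solvable in quasi-polynomial time. Finally, for generic $A$, any constant fraction of adversarially deleted or replaced observations can be handled in time $2^{O(n)}\mathrm{poly}(m)$.

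**Index Terms.** Linear regression without correspondences, unlabeled sensing, integer relations, spaces of matrices, graph isomorphism.

## 1 Introduction

Solving a consistent linear system is among the easiest computational tasks. It becomes NP-hard when the order of the right-hand side is lost [3]. The hard instances are carefully constructed, whereas the theory of unique recovery concerns generic data. This paper asks how much of the difficulty survives genericity.

### 1.1 Linear Regression Without Correspondences

We study the problem in the setting of Tsakiris, Peng, Conca, Kneip, Shi and Choi [1].

**Problem 1.** Given $A\in\mathbb R^{m\times n}$ of rank $n<m$ and $y\in\mathbb R^m$, compute
$$\mathrm{Sol}(A,y)=\{\xi\in\mathbb R^n:\ A\xi=\Pi y\text{ for some permutation matrix }\Pi\}.$$

We call $A$ the *design* and write $\mathcal R(A)$ for its range. When $y=(\Pi^*)^\top A\xi^*$, we call $\xi^*$ the *signal*. Throughout,
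$$r=m-n,\qquad \kappa=m/r .$$

### 1.2 Prior Art

Unnikrishnan, Haghighatshoar and Vetterli [2] proved that if $m\ge2n$, then for almost every $A$ the set $\mathrm{Sol}(A,y)$ has at most one element for every $y$. They showed that $2n$ is the threshold and left efficient recovery open. Their theorem was extended to other linear maps in [7], [8]. For arbitrary data the problem is NP-hard [3], and it can be solved in time $m^{O(n)}$ [4], [9]. For generic $A$, the power-sum equations of [1] confine the solutions to a set of at most $n!$ points. The resulting method is linear in $m$ but exponential in $n$.

The closest earlier algorithms are those of Hsu, Shi and Sun [4] and Andoni, Hsu, Shi and Sun [5]. They use lattice reduction to recover a signal in polynomial time from $m>n$ noiseless measurements. They require the design to be random and the signal to be *fixed independently of it*. As the account in [6] points out, the guarantee of [2] for all signals has rested on exhaustive search.

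We borrow from [4] the idea of regarding the permutation matrix as an integer relation. Our other tools are the decomposition of Frank and Tardos [10] and a lemma of Flanders on matrices of maximal rank [12]. Confining all solutions to a small subspace and then pruning it is a familiar strategy in list decoding [13].

### 1.3 Contributions

For generic designs and all observations, we determine the order of the exponent in both the number of solutions and the running time (Theorems 1 and 2). For all designs and generic signals, we identify the problem with graph isomorphism (Theorem 3).

| | generic signal | every signal |
|---|---|---|
| **generic design** | polynomial time [4], [5] | $2^{\Theta(\kappa)}\mathrm{poly}(m)$ for $r\ge2\sqrt m$ (Theorems 1, 2) |
| **every design** | equivalent to graph isomorphism (Theorem 3) | NP-hard [3] |

Theorem 4 treats missing entries and outliers, and Theorem 5 treats additive noise. The additive noise that we tolerate is exponentially small in $\mathrm{poly}(m)$. We make no claim for moderate noise.

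## 2 Theoretical Contributions

We fix conventions in §2.1 and explain the main idea in §2.2. The results are stated in §2.3 and proved in §2.4. The facts on lattice reduction that we use are collected in Appendix A.

### 2.1 Genericity and Model of Computation

We use a quantitative notion of genericity.

**Definition 1.** A statement holds for *generic* $A$ if it holds whenever no member of a certain family of polynomials vanishes at $A$. The family depends only on the dimensions. It consists of at most $2^{\mathrm{poly}(m)}$ nonzero integer polynomials of degree at most $\mathrm{poly}(m)$.

Such a statement holds on a dense Zariski open set. By the Schwartz–Zippel lemma and a union bound, it also holds with probability at least $1-2^{-m}$ when the entries of $A$ are independent uniform integers with a sufficiently large polynomial number of bits.

Our algorithms use $+,-,\times,\div$ and comparisons of real numbers at unit cost. No rounding operation is assumed. On rational inputs the same time bounds hold on a Turing machine, up to a factor polynomial in the input length.

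An integer vector or matrix is *short* if its bit length is bounded by a fixed polynomial in the dimensions, independent of $A$ and $y$. A rational subspace is short if it is given by a short integer basis. Only finitely many such polynomial bounds occur below. They are fixed before the family in Definition 1.

### 2.2 Eliminating $\Pi^*$ via Integer Relations

Let $B$ be an $r\times m$ matrix with kernel $\mathcal R(A)$. For generic $A$, with top $n\times n$ block $A_1$ and remaining block $A_2$, we take
$$B=[\,-A_2\operatorname{adj}(A_1)\ \ \ \det(A_1)I_r\,].\tag{1}$$
The condition $\Pi y\in\mathcal R(A)$ reads $B\Pi y=0$, which is linear in the entries of $\Pi$.

Proposition A1 gives a polynomial-time procedure $\mathrm{Rel}(\mathcal W,H)$ for a real subspace $\mathcal W$. It returns a rational subspace of $\mathcal W$ containing every integer point of $\mathcal W$ whose entrywise $\ell_1$ norm is at most $H$. The output is short when $\log H$ is polynomially bounded. We set
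$$\mathcal M=\mathrm{Rel}\big(\{M\in\mathbb R^{m\times m}:BMy=0\},\,m\big).\tag{2}$$
Every permutation that solves the problem lies in $\mathcal M$. However, $\mathcal M$ need not single it out.

**Example 1.** Let $n\ge2$. Whatever $A$ is, some nonzero signal gives $y_1+y_2=y_3$. A matrix with one row $(1,1,-1,0,\dots,0)$ and all other rows zero then satisfies $BMy=0$. For $m>3$ it has smaller norm than any permutation matrix. A signal can create $n-1$ independent relations of this kind, and with them $m(n-1)$ spurious dimensions.

The spurious matrices of Example 1 annihilate $y$. This suggests passing to
$$\mathcal U=\operatorname{Span}_{\mathbb R}\{My:\ M\in\mathcal M\}\subseteq\mathcal R(A).\tag{3}$$
This space contains $A\xi$ for every solution $\xi$. We will show that $\dim\mathcal U<\kappa$ for generic $A$ and *every* $y$. So a problem in $n$ unknowns reduces in polynomial time to one in fewer than $\kappa$ unknowns. For $m\ge2n$, at most one unknown remains.### 2.3 Main Results

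#### 2.3.1 Exact data

**Theorem 1.** Let $A$ be generic and put
$$K=\begin{cases}2^{6\kappa+1}&\text{if } r\ge2\sqrt m,\\ (2\kappa)^{2\kappa}&\text{otherwise.}\end{cases}$$
For every $y\in\mathbb R^m$, the set $\mathrm{Sol}(A,y)$ has at most $K$ elements, and a deterministic algorithm computes it in time $K\cdot\mathrm{poly}(m)$.

The time is polynomial whenever $r=\Omega(m/\log m)$. In particular, every signal is recovered in polynomial time at the uniqueness threshold $m=2n$. The next theorem shows that the dependence on $\kappa$ is necessary.

**Theorem 2.**

(a) For every $A$ of rank $n$ there is a $y$ with $|\mathrm{Sol}(A,y)|\ge2^{\lfloor m/(2r+2)\rfloor}$.

(b) Let $A$ be rational and generic. Let $w_1,\dots,w_k$ be positive integers of at most $m^2$ bits, where $2\le k\le\kappa/2$. One can compute in polynomial time a vector $y$ such that $\mathrm{Sol}(A,y)\ne\emptyset$ if and only if $\sum_i\pm w_i=0$ for some choice of signs.

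The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm solves 3-SAT on $N$ variables in time $2^{o(N)}$.

**Corollary 1.** Let $r=r(m)$ be computable in time $\mathrm{poly}(m)$, with $\kappa(m)/\log m\to\infty$ and $\kappa(m+1)=O(\kappa(m))$. Under randomized ETH, no algorithm solves Problem 1 for generic rational $A$ and all rational $y$ in time $2^{o(\kappa)}$ times a polynomial in the input length.

Many designs, such as binary ones or those of polynomial regression, are not generic. For them we move the genericity to the signal.

**Theorem 3.**

(a) Let $A$ be any real matrix of rank $n$. Suppose that $\xi^*$ avoids a certain set of $2^{\mathrm{poly}(m)}$ hyperplanes depending only on $A$. From any permutation $y$ of $A\xi^*$, an element $\xi\in\mathrm{Sol}(A,y)$ can be found in deterministic polynomial time with an oracle for graph isomorphism. It satisfies $A\xi=\Sigma A\xi^*$ for a permutation matrix $\Sigma$ that preserves $\mathcal R(A)$.

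(b) Conversely, graph isomorphism reduces in randomized polynomial time to finding an element of $\mathrm{Sol}(A,y)$, for a $0/1$ design and a uniformly random integer signal with polynomially many bits.

The ambiguity in (a) is unavoidable, since $\Sigma$ is a symmetry of the design. By Babai's theorem [16], part (a) gives an algorithm with running time $\exp((\log m)^{O(1)})$ for every design.

#### 2.3.2 Corrupted data

Now let $y\in\mathbb R^L$ be any list of numbers, with $L\le\mathrm{poly}(m)$. Let $\mathrm{Sol}_t(A,y)$ be the set of $\xi$ such that at least $t$ entries of $A\xi$ occur in $y$. This covers missing observations and outliers, chosen with full knowledge of $A$ and $\xi^*$.

**Theorem 4.** Let $A$ be generic and $4n\le t\le m$. For every $y\in\mathbb R^L$, a randomized algorithm computes $\mathrm{Sol}_t(A,y)$, with probability at least $1-2^{-m}$, in time
$$(2m/t-1)^{2n}\,L^{8L/t}\,\mathrm{poly}(m).$$

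If a fraction $\epsilon$ of the observations, bounded away from $1$, is deleted or replaced, the time is $2^{O(\epsilon n)}\mathrm{poly}(m)$. This is polynomial for $\epsilon=O(\log m/n)$. By comparison, guessing the correspondences of $n$ rows takes about $m^n$ trials, and one outlier can change the power sums by an arbitrarily large amount.

**Theorem 5.** There are a polynomial $p$ and a deterministic polynomial-time algorithm with the following property. Let $m\ge128\,n\ln m$, and let $A$ have independent standard normal entries. With probability $1-e^{-\Omega(m)}$, simultaneously for all $\xi^*$, $\Pi^*$ and $\varepsilon$ with $\|\varepsilon\|_2\le2^{-p(m)}\|\xi^*\|_2$, the algorithm maps $A$ and $\tilde y=(\Pi^*)^\top A\xi^*+\varepsilon$ to a vector $\hat\xi$ with
$$\|\hat\xi-\xi^*\|_2\le2\|\varepsilon\|_2/\sqrt m .$$

Up to a constant, this is the worst-case error of least squares with known correspondences.

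### 2.4 Proofs

#### 2.4.1 Matrices of maximal rank

For a set $I$ of more than $n$ rows, let $B_I$ be the matrix (1) formed from the submatrix $A_I$.

**Lemma 1.** For generic $A$, all $n\times n$ minors of $A$ are nonzero, and the following holds. Stack polynomially many blocks $B_IM$ and rows $u$, where the $M$ and $u$ are short and $I$ ranges over a family of pairwise disjoint sets. Then the stack has the largest rank attainable when the $B_I$ are replaced by arbitrary real matrices of the same sizes.

*Proof.* Replacing $B_I$ by $G_IB_I$, with $G_I$ invertible, does not change the row space of the stack. As $A_I$ and $G_I$ vary, $G_IB_I$ covers all matrices with invertible right square block, and these are dense. The sets $I$ are disjoint, so the largest rank is attained at some $A$.

Hence some minor of that order is a nonzero integer polynomial in $A$, of polynomial degree. Put one such minor in the family for each of the $2^{\mathrm{poly}(m)}$ stacks, together with the $n\times n$ minors of $A$. ∎

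The next observation is due to Flanders [12].

**Lemma 2.** Let $T(b)$ be a linear map depending linearly on a real vector $b$, and let its rank be maximal at $b_0$. If $T(b_0)z=0$, then $T(b)z\in\operatorname{im}T(b_0)$ for every $b$.

*Proof.* Let $T(b_0)z_1,\dots,T(b_0)z_\rho$ be a basis of the image, and suppose that $T(b)z$ is not in their span. For small $\delta\neq0$, the vectors $T(b_0+\delta b)z_i$ and $\delta^{-1}T(b_0+\delta b)z=T(b)z$ are independent. So $T(b_0+\delta b)$ has rank greater than $\rho$, a contradiction. ∎

**Lemma 3.** Let $A$ be generic, let $0\ne y\in\mathbb R^L$, and let $I_1,\dots,I_g$ be disjoint sets of more than $n$ rows each. For each $l$, let $\mathcal M_l$ be a short space of $|I_l|\times L$ matrices $M$ with $B_{I_l}My=0$, and let $\mathcal U_l=\operatorname{Span}_{\mathbb R}\mathcal M_ly$. Then
$$\sum_{l=1}^g(|I_l|-n)\dim\mathcal U_l\le L-1 .$$

*Proof.* For arbitrary matrices $B'=(B'_1,\dots,B'_g)$ of the sizes of the $B_{I_l}$, let $T(B')$ be the stack of the blocks $B_l'M$, with $M$ in the basis of $\mathcal M_l$. By Lemma 1 its rank is maximal at $(B_{I_1},\dots,B_{I_g})$. There its kernel contains $y$, so its image has dimension at most $L-1$.

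By Lemma 2, that image contains $T(B')y$ for every $B'$. The kernel of the linear map $B'\mapsto T(B')y$ consists of the tuples in which each $B'_l$ vanishes on $\mathcal U_l$. So the rank of this map is the sum in the statement. ∎

With $g=1$ we get $\dim\mathcal U<\kappa$ for the space (3). To search $\mathcal U$ in time $2^{O(\kappa)}$ rather than $m^\kappa$, we need a finer statement over $\mathbb Q$. For a rational space $X$ of matrices, let $E(X)$ be the span of all rows of all its members.

**Lemma 4.** Let $X\subseteq\mathbb Q^{m\times d}$ have dimension $k$. Let $b_1,b_2,\ldots\in\mathbb R^m$ have entries that are algebraically independent over $\mathbb Q$, and put
$$S_p=\operatorname{Span}_{\mathbb R}\{b_l^\top N:\ l\le p,\ N\in X\}.$$
If $S_r$ contains no nonzero rational vector, then $\dim E(X)\ge k(r+1-k)$.

*Proof.* We may assume $1\le k\le r$. Let $X_{\mathbb R}$ be the real span of $X$. Let $W_p=W(b_1,\dots,b_p)$ be the space of $N\in X_{\mathbb R}$ all of whose rows lie in $S_p$. These spaces increase with $p$, and the dimension of $W_p$ is the same for every algebraically independent $p$-tuple.

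Suppose that $1\le p\le r$ and $W_p=W_{p+1}$. By inclusion and equality of dimensions,
$$W(b_1,\dots,b_p)=W(b_1,\dots,b_{p+1})=W(b_2,\dots,b_{p+1}).$$
Repeating the shift gives $W_p=W(b_{p+1},\dots,b_{2p})$. So the reduced echelon basis of $W_p$ has its entries in
$$\mathbb Q(b_1,\dots,b_p)\cap\mathbb Q(b_{p+1},\dots,b_{2p})=\mathbb Q.$$
The rows of these basis matrices are rational vectors of $S_r$, and hence $W_p=0$.

Consequently, if $W_p\ne0$ for some $p\le r$, the dimension grows strictly at each step from $W_p$ to $W_{r+1}$. This forces $k\ge r+2-p$. Therefore $W_p=0$ for $1\le p\le r+1-k$.

For such $p$, consider the maps $N\mapsto b^\top N \bmod S_{p-1}$ on $X_{\mathbb R}$. By algebraic independence, their rank is maximal at $b=b_p$. If $N$ is in the kernel there, Lemma 2 gives $b^\top N\in S_p$ for all $b$, so $N\in W_p=0$. Thus $\dim S_p=\dim S_{p-1}+k$. Since $S_{r+1-k}$ lies in the real span of $E(X)$, the lemma follows. ∎

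#### 2.4.2 Proof of Theorem 1

If $y=0$, the only solution is $0$. Otherwise compute $\mathcal M$ and $\mathcal U$ from (2) and (3). We will produce at most $K$ vectors $v\in\mathcal U$ that include $A\xi$ for every solution $\xi$. Sorting decides which of them are permutations of $y$, and $v=A\xi$ then determines $\xi$.

Suppose first that $r<2\sqrt m$, so that $m<4\kappa^2$. Choose $\dim\mathcal U$ coordinates onto which $\mathcal U$ projects isomorphically, and assign entries of $y$ to them in all possible ways. By Lemma 3 this gives at most $m^\kappa\le(2\kappa)^{2\kappa}$ candidates.

From now on let $r\ge2\sqrt m$.

*Step 1: the relations forced by $\mathcal M$.* Let $T(B')$ be the stack of the blocks $B'M$, for $M$ in the basis of $\mathcal M$, and let $\rho$ be its maximal rank. Let $B^\circ$ have rows $b_1^\top,\dots,b_r^\top$ as in Lemma 4. Let $R$ be the space of rational vectors in the row space of $T(B^\circ)$.

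A rational row $u$ lies in $R$ exactly when appending it to $T(\cdot)$ leaves the maximal rank equal to $\rho$. In particular, $R$ lies in the row space of every $T(B')$ of rank $\rho$.

The space $R$ has a short basis. Indeed, if $u\notin R$ is rational, some minor of order $\rho+1$ of the augmented stack is a nonzero polynomial in $B'$ of degree at most $m$. It is nonzero at some $B'$ with entries in $\{0,\dots,m\}$. For this $B'$ the matrix $T(B')$ has rank $\rho$, and its row space contains $R$ but not $u$. So $R$ is an intersection of at most $m$ short spaces, and Cramer's rule bounds the size of a basis.

To compute $R$, apply $\mathrm{Rel}$ to the row space of $T(B)$, with $H$ exceeding that bound. By Lemma 1, $T(B)$ has rank $\rho$, so the output contains $R$. Each basis vector of the output is short, and appending it to $T(B)$ does not raise the rank. By Lemma 1 again, it lies in $R$. So the output is $R$.

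*Step 2: a small rational space.* Since $T(B)y=0$, the vector $y$ is orthogonal to $R$. Let the columns of a short $m\times d$ matrix $\Lambda$ be a basis of $R^\perp$, and write $y=\Lambda z$. Put $X_0=\mathcal M\Lambda\subseteq\mathbb Q^{m\times d}$.

Call a member of $X_0$ *admissible* if it equals $\Pi\Lambda$ for some permutation matrix $\Pi$. Every solution has $A\xi=Nz$ for an admissible $N$.

Lemma 4 applies to every subspace of $X_0$. To see this, note that $u\mapsto u\Lambda$ maps $\mathbb Q^m$ onto $\mathbb Q^d$ with kernel $R$, and that $R$ lies in the row space of $T(B^\circ)$. If $u\Lambda$ is in the row space of $T(B^\circ)\Lambda$, then $u$ is in the row space of $T(B^\circ)$. Hence $u\in R$ and $u\Lambda=0$.

A subspace $X\subseteq X_0$ of dimension $\lfloor r/2\rfloor+1$ would therefore have $\dim E(X)>r^2/4\ge m\ge d$, which is impossible. So $\dim X_0\le r/2$, and Lemma 4 gives
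$$\dim E(X)\ge\tfrac r2\dim X\qquad\text{for every subspace }X\subseteq X_0.\tag{4}$$
In particular $\dim X_0\le2\kappa$.

*Step 3: branching.* We list the admissible matrices with a search tree whose nodes are rational affine subspaces of $X_0$. The root is $X_0$. Empty nodes and single points are leaves.

Consider a node $N_0+X$ with $k=\dim X\ge1$. Let $X^{(i)}$ be the space of $i$th rows of members of $X$. Starting from $F_0=0$, define for $i=1,\dots,m$
$$j_i=\dim(F_{i-1}+X^{(i)})-\dim F_{i-1}.$$
If $j_i=0$, put $F_i=F_{i-1}$. Otherwise let $F_i$ be spanned by $F_{i-1}$, $X^{(i)}$ and the $i$th row of $N_0$. Let $Y_i$ be the set of rows of $\Lambda$ that lie in $F_i\setminus F_{i-1}$.

The sets $Y_i$ are disjoint, so $\sum_i|Y_i|\le m$. Also $\dim F_i-\dim F_{i-1}\le2j_i$ and $F_m\supseteq E(X)$, so (4) gives $\sum_ij_i\ge kr/4$. Hence some $i$ satisfies
$$j_i\ge1,\qquad |Y_i|\le4\kappa j_i/k .$$

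The $i$th row of an admissible member of the node is a row of $\Lambda$ lying in $F_i$. So it lies in $F_{i-1}$ or in $Y_i$. Create one child by requiring this row to lie in $F_{i-1}$, and one child for each value in $Y_i$. Every nonempty child has dimension at most $k-j_i$.

To control bit lengths, apply $\mathrm{Rel}$ to the span of the pairs $(N,1)$ with $N$ in a child, taking $H=1+\sum_{a,b}|\Lambda_{ab}|$. Replace the child by the set of $N$ with $(N,1)$ in the output. This retains its admissible members and does not raise its dimension. It also bounds the size of its description independently of its depth.

Let $\Phi(k)=\prod_{l=1}^k(1+4\kappa/l)$. For $1\le j\le k$,
$$1+4\kappa j/k\le(1+4\kappa/k)^j\le\Phi(k)/\Phi(k-j).$$
By induction, a node of dimension $k$ has at most $\Phi(k)$ leaves below it. For $k\le2\kappa$,
$$\Phi(k)\le\binom{k+\lceil4\kappa\rceil}{k}\le2^{6\kappa+1}.$$
The depth is at most $2\kappa$, and each node takes polynomial time. The candidates are the vectors $Nz$ at the nonempty leaves. ∎

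#### 2.4.3 Proofs of Theorem 2 and Corollary 1

(a) Form $k=\lfloor m/(2r+2)\rfloor$ disjoint groups of coordinates, each consisting of $r+1$ pairs. The vectors supported on group $i$ with opposite entries in each pair form a space of dimension $r+1$. This space contains a nonzero $v_i\in\mathcal R(A)$. The $2^k$ vectors $\sum_i\pm v_i$ are distinct, lie in $\mathcal R(A)$, and are permutations of one another.

(b) Form $k$ disjoint groups of $r$ pairs each. Let $Z_i$ be the $m\times r$ matrix with columns $e_a-e_{a'}$, for the pairs $(a,a')$ of group $i$, and put $D_i=BZ_i$. Let the columns of $P$ be the indicator vectors of the pairs and of the unpaired coordinates. There are $m-kr\ge r+1$ of them. We use two consequences of genericity.

*First, if $\Pi P\ne P$, then $\ker BP\not\subseteq\ker B\Pi P$.* Some row of $P$ differs from the corresponding row of $\Pi P$, and both are unit vectors. Let $B'$ select that row, together with $r-1$ rows of $P$ that are further distinct unit vectors. The stack of $B'P$ and $B'\Pi P$ has rank greater than $r$. By Lemma 1 the same holds for $B$, while $\operatorname{rank}BP\le r$.

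*Second, the $D_i$ are invertible, and*
$$\sum_iw_iD_iS_iD_i^{-1}\ne0\tag{5}$$
*whenever $S_1,\dots,S_k$ are diagonal sign matrices, not all equal to $\pm I$.* As $B$ varies, the $D_i$ are arbitrary and independent of each other. If $S_i\neq\pm I$, then $D_iS_iD_i^{-1}$ is not constant. So the left side of (5) is a nonzero rational function of $B$. Its nonvanishing is invariant under $B\mapsto GB$. As in Lemma 1, clearing denominators gives a nonzero polynomial in $A$ of polynomial degree. There are $2^{\mathrm{poly}(m)}$ choices of the $w_i$ and $S_i$. We add these polynomials and the $\det D_i$ to the family.

For $c\in\ker BP$ and $u\in\mathbb Q^r$, put
$$y(c,u)=Pc+\sum_iw_iZ_iD_i^{-1}u .$$
For each $\Pi$, the map $(c,u)\mapsto B\Pi\,y(c,u)$ is linear. Fix a rational basis of $\ker BP\times\mathbb Q^r$. The coefficients of all these maps then have bit length polynomial in the input length. Give $(c,u)$ the coordinates $(Q,Q^2,\dots)$, for a sufficiently large integer $Q$ of polynomial bit length. By Cauchy's bound on roots, only the identically zero maps vanish at this point. Let $y$ be the resulting vector.

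If $\Pi P\ne P$, the map is nonzero by the first consequence. If $\Pi P=P$, then $\Pi$ exchanges the members of some pairs and fixes everything else. In this case $\Pi Z_i=Z_iS_i$ for diagonal sign matrices $S_i$, every choice of which occurs, and
$$B\Pi\,y(c,u)=\sum_iw_iD_iS_iD_i^{-1}u .$$
By (5), this vanishes identically exactly when every $S_i$ is $\pm I$ and the corresponding sum $\sum_i\pm w_i$ is zero. ∎

*Proof of Corollary 1.* By the sparsification lemma [18] and the textbook reduction from 3-SAT through Subset Sum, randomized ETH excludes time $2^{o(k)}$ for Partition with $k$ integers of $O(k)$ bits.

Given such an instance, take the least $m$ with $\kappa(m)\ge2k$. Then $\kappa(m)=O(k)$ and $m=2^{o(k)}$. Draw a random integer matrix $A$ as in §2.1 and apply Theorem 2(b). The supposed algorithm would decide the instance in time $2^{o(k)}$. ∎

#### 2.4.4 Proof of Theorem 3

(a) Compute $\mathcal M$ as in (2). Let $H\ge m$ be the a priori bound on the $\ell_1$ norms of its basis. For each integer matrix $M$ of $\ell_1$ norm at most $H$ with $BMA\ne0$, require $BMA\xi^*\ne0$. This is ensured by avoiding $2^{\mathrm{poly}(m)}$ hyperplanes.

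The matrices with $BMA=0$ are those that map $\mathcal R(A)$ into itself, so they form an algebra $\mathcal E$. Let $\mathcal A\subseteq\mathcal E$ be the rational algebra generated by $\mathrm{Rel}(\mathcal E,H)$. A basis of $\mathcal A$ is found in polynomial time by repeatedly multiplying by the generators and keeping independent products. These products have at most $m^2$ factors, so the basis is short.

Write $y=(\Pi^*)^\top A\xi^*$. Each basis element $M$ of $\mathcal M$ satisfies $BM(\Pi^*)^\top A\xi^*=0$. By the choice of $\xi^*$, the matrix $M(\Pi^*)^\top$ lies in $\mathcal E$. Its norm is at most $H$, so it lies in $\mathcal A$. Thus $\Pi^*\in\mathcal M\subseteq\mathcal A\Pi^*$, and
$$\mathcal A':=\operatorname{Span}_{\mathbb Q}\{NM:\ N\in\mathcal A,\ M\in\mathcal M\}=\mathcal A\Pi^*.$$
We have computed $\mathcal A\Pi^*$ without knowing $\Pi^*$.

Any permutation $\Pi$ with $\mathcal A\Pi=\mathcal A'$ has $\Sigma=\Pi(\Pi^*)^\top\in\mathcal A$. Hence $\Pi y=\Sigma A\xi^*\in\mathcal R(A)$, as required.

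To find such a $\Pi$ we use orthogonal projectors, as is done for codes in [15]. Let $P$ be the orthogonal projector of $\mathbb Q^{m\times m}$ onto $\mathcal A$. Color each ordered pair $(j,j')$ of column indices by the matrix $(P_{(i,j),(i',j')})_{i,i'}$, and do the same for $\mathcal A'$. A permutation of columns is an orthogonal map of $\mathbb Q^{m\times m}$. So it carries $\mathcal A$ to $\mathcal A'$ exactly when it carries one coloring to the other. Finding an isomorphism of edge-colored digraphs reduces in polynomial time to graph isomorphism.

(b) The reduction is in the spirit of [14]. For a simple graph $G$ on $n$ vertices, let $A_G$ have two rows $e_v^\top$ for each vertex $v$, and one row $(e_u+e_v)^\top$ for each edge $uv$.

Let $G$ and $G'$ have equal numbers of vertices and of edges, and suppose that $\Pi\mathcal R(A_{G'})=\mathcal R(A_G)$. Then $\Pi A_{G'}=A_GC$ with $C$ invertible. Right multiplication by $C$ maps the repeated rows to the repeated rows, so $C$ is a permutation matrix. It maps the other rows to the other rows, so it is an isomorphism of the graphs.

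Draw $x$ with independent uniform integer entries and put $y=A_{G'}x$. If the graphs are isomorphic, $y$ is a permutation of $A_G\xi^*$, where $\xi^*$ has the same distribution as $x$. An element of $\mathrm{Sol}(A_G,y)$ gives a $\Pi$ with $\Pi A_{G'}x\in\mathcal R(A_G)$. Unless $x$ lies on one of at most $m!$ hyperplanes, this implies $\Pi\mathcal R(A_{G'})=\mathcal R(A_G)$. We accept only after verifying this equality. ∎

#### 2.4.5 Proof of Theorem 4

If $y=0$, the only solution is $0$. Otherwise we sample rows at random, as in RANSAC [17], but we do not guess their correspondences.

In one trial, draw a uniform set $I$ of $2n$ rows and compute
$$\mathcal M_I=\mathrm{Rel}(\{M\in\mathbb R^{2n\times L}:B_IMy=0\},2n),\qquad \mathcal U_I=\operatorname{Span}_{\mathbb R}\mathcal M_Iy .$$
If $\dim\mathcal U_I>8L/t$, abandon the trial. Otherwise assign entries of $y$ in all possible ways to coordinates that parametrize $\mathcal U_I$. This gives at most $L^{8L/t}$ vectors $A_I\xi$. Test each resulting $\xi$ for membership in $\mathrm{Sol}_t(A,y)$.

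Fix $\xi\in\mathrm{Sol}_t(A,y)$ and a set $J$ of $t$ rows on which the entries of $A\xi$ occur in $y$. If $I\subseteq J$, then $A_I\xi=My$ for a $0/1$ matrix $M$ with one $1$ per row, so $A_I\xi\in\mathcal U_I$. Since $t\ge4n$,
$$\Pr(I\subseteq J)\ge\Big(\frac{t-2n}{m-2n}\Big)^{2n}\ge(2m/t-1)^{-2n}.$$

Conditionally on this event, $I$ is distributed like each member of a uniformly random family of $g=\lfloor t/2n\rfloor\ge t/4n$ disjoint $2n$-subsets of $J$. Averaging Lemma 3 over these families gives
$$\mathbb E[\dim\mathcal U_I\mid I\subseteq J]\le\frac{L}{ng}\le\frac{4L}t .$$
By Markov's inequality, a trial finds $\xi$ with probability at least $\frac12(2m/t-1)^{-2n}$.

Each solution is determined by $n$ rows and their values, so there are at most $(mL)^n$ solutions. By a union bound, $O(m+n\log(mL))\,(2m/t-1)^{2n}$ trials find all of them with probability at least $1-2^{-m}$. ∎

#### 2.4.6 Proof of Theorem 5

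*The good event.* A nonzero integer polynomial $f$ of degree $D\ge1$ has $\mathbb Ef(A)^2\ge1$, as its Hermite coefficients of top degree show. The Carbery–Wright inequality [19] then gives $\Pr(|f(A)|\le\delta)\le CD\delta^{1/D}$ for an absolute constant $C$. So with probability at least $1-2^{-m}$, every polynomial in the family of Lemma 1 has absolute value at least $2^{-\mathrm{poly}(m)}$ at $A$.

For a partition of the rows into $q>r$ classes, let $S$ be the $q\times m$ matrix whose rows are the indicator vectors of the classes, scaled to unit length. Then $SA$ is a standard Gaussian matrix. By [20], its least singular value is below $\sqrt q-\sqrt n-\tau$ with probability at most $e^{-\tau^2/2}$.

There are at most $m^{2n}$ such partitions, since each arises from fewer than $n$ merges. Take $\tau=\sqrt m/4$. With probability at least $1-e^{-m/64}$, all these partitions satisfy
$$\sigma_{\min}(SA)\ge\sqrt m/2 .\tag{6}$$
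Also $\|A\|\le3\sqrt m$ with probability at least $1-e^{-m/2}$ [20], and the uniqueness theorem of [2] holds almost surely. Assume all these events.

*Projection onto exact data.* By (6) with $S=I$, we have $\|\tilde y\|_\infty\ge\|\xi^*\|_2/4$. If $\tilde y=0$, output $0$. Otherwise rescale so that $\|\tilde y\|_\infty=1$.

Apply Proposition A2 to the map $M\mapsto BM\tilde y$, with $H=m$ and a tolerance $\eta$. The resulting space $\mathcal M$ is short, with a bound independent of $\eta$. Let $T$ be the stack of the blocks $BM$ over its basis. Then $\|T\tilde y\|_2\le2^{\mathrm{poly}(m)}\eta$.

We have $\|T\|\le2^{\mathrm{poly}(m)}$, and some minor of order $\operatorname{rank}T$ is at least $2^{-\mathrm{poly}(m)}$ in absolute value. So every nonzero singular value of $T$ is at least $2^{-\mathrm{poly}(m)}$. None of these polynomials depends on $\eta$. We can therefore fix $\eta=2^{-\mathrm{poly}(m)}$ so that the orthogonal projection $y'$ of $\tilde y$ onto $\ker T$ is within $1/2$ of $\tilde y$. In particular $y'\ne0$.

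Choose $p$ so large that $\|B\Pi^*\tilde y\|_2=\|B\Pi^*\varepsilon\|_2\le\eta$. Then $\Pi^*\in\mathcal M$, so $v=\Pi^*y'$ lies in $\mathcal R(A)$ exactly. By uniqueness and Theorem 1, we compute $v$ from $y'$ in polynomial time.

*Least squares.* The vector $v$ has more than $r$ distinct entries. Otherwise $v=Pc$ with $c\neq0$, where the columns of $P$ are at most $r$ indicator vectors of disjoint sets. By Lemma 1 the matrix $BP$ is injective, which contradicts $Bv=0$.

Let $S$ and $S'$ be the scaled indicator matrices of the level sets of $v$ and $y'$, with rows indexed by their common values. Then $S'=S\Pi^*$. Output
$$\hat\xi=(SA)^\dagger S'\tilde y=\xi^*+(SA)^\dagger S'\varepsilon .$$
The rows of $S'$ are orthonormal, so (6) gives the stated bound. ∎

## 3 Algorithm: Dimension Reduction by Integer Relations

For $m\ge2n$ the search tree is unnecessary, because $\dim\mathcal U\le1$. The whole method is then as follows.

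**Algorithm 1** (generic $A$, $m\ge2n$, $y\ne0$).

1. Form $B$ as in (1).
2. Compute a basis of the space $\mathcal M$ in (2).
3. Find a basis element $M$ with $v=My\ne0$. If there is none, report that there is no solution.
4. Rescale $v$ so that $\|v\|_\infty=\|y\|_\infty$.
5. If $v$ or $-v$ is a permutation of $y$, solve $A\xi=v$ or $A\xi=-v$ accordingly and return $\xi$. Otherwise report that there is no solution.

The matrix $M$ need not be a permutation matrix, and the algorithm never looks for one. For the same reason, the dimension reduction applies to any family of short integer matrices, such as signed permutations. The running time is a polynomial of high degree, and we have not evaluated the method numerically.

## 4 Conclusions

For generic designs, the difficulty of Problem 1 depends on the ratio $m/(m-n)$ rather than on the number of unknowns. For generic signals it is that of graph isomorphism. Three questions remain. We do not know whether the factor $\log\kappa$ in the exponent of Theorem 1 is needed when $m-n<2\sqrt m$. We have no lower bound matching Theorem 4. Finally, it would be useful to know how far the polynomial $p$ of Theorem 5 can be lowered.

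## Appendix A: Integer relations

We use two polynomial-time algorithms from [11].

(i) Given $\alpha\in\mathbb Q^N$ and $0<\delta<1$, one finds $v\in\mathbb Z^N$ and an integer $1\le q\le2^{N(N+1)/4}\delta^{-N}$ with $\|q\alpha-v\|_\infty\le\delta$.

(ii) Given a rational lattice of rank $N$, one finds a basis $f_1,\dots,f_N$ whose Gram–Schmidt vectors satisfy $\|f_i\|_2\le2^{N/2}\|f_j^*\|_2$ for $i\le j$.

The first proposition is the decomposition of Frank and Tardos [10]. We include the proof to cover real input.

**Proposition A1.** Given linear equations for $\mathcal W\subseteq\mathbb R^N$ and an integer $H\geq1$, one can compute in polynomial time a rational subspace $\mathrm{Rel}(\mathcal W,H)\subseteq\mathcal W$ containing every $z\in\mathcal W\cap\mathbb Z^N$ with $\|z\|_1\le H$. Its basis has bit length $\mathrm{poly}(N,\log H)$, independently of $\mathcal W$.

*Proof.* Let $w\ne0$ be one of the equations, scaled so that $\|w\|_\infty=1$. Approximate $w$ by binary search to $\mathrm{poly}(N,\log H)$ bits, and apply (i) with $\delta=1/(4H)$. This gives $q$ and $v$, of the stated bit length, with $\|qw-v\|_\infty\le1/(2H)$.

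If $z$ is as in the statement, the integer $z^\top v$ has absolute value at most $1/2$. So $z$ is orthogonal to both $v$ and $w'=qw-v$. The vector $w'$ vanishes wherever $w$ equals $0$ or $\pm1$, so its support is smaller than that of $w$.

Repeat with $w'$. After at most $N$ rounds, $w$ lies in the real span of the integer vectors found. Do this for every equation, and return the rational orthogonal complement of all these vectors. Cramer's rule bounds its basis. ∎

**Proposition A2.** Given a real matrix $T$ with $N$ columns, an integer $H\ge1$ and $0<\eta<1$, one can compute independent integer vectors $z_i$ with
$$\|z_i\|_2\le3\cdot2^{N/2}H,\qquad\|Tz_i\|_2\le6\cdot2^{N/2}H\eta,$$
whose span contains every integer $z$ with $\|z\|_2\le H$ and $\|Tz\|_2\le\eta$. The time is polynomial in the dimensions, $\log H$ and $\log(2+\|T\|/\eta)$.

*Proof.* Choose a rational matrix $\tilde T$ with $\|\tilde T-T/\eta\|\le1$, and apply (ii) to the lattice $\{(z,\tilde Tz):z\in\mathbb Z^N\}$. Let $j$ be the last index with $\|f_j^*\|_2\le3H$, or $0$ if there is none.

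Each $z$ in the statement gives a lattice vector of norm at most $3H$. Such a vector lies in the span of $f_1,\dots,f_j$. Writing $f_i=(z_i,\tilde Tz_i)$ for $i\le j$, both bounds follow from (ii). ∎

## References

[1] M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi and H. Choi, "An algebraic-geometric approach for linear regression without correspondences," *IEEE Trans. Inf. Theory* 66, 2020.

[2] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory* 64, 2018.

[3] A. Pananjady, M. J. Wainwright and T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory* 64, 2018.

[4] D. Hsu, K. Shi and X. Sun, "Linear regression without correspondence," *NeurIPS*, 2017.

[5] A. Andoni, D. Hsu, K. Shi and X. Sun, "Correspondence retrieval," *COLT*, 2017.

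[6] L. Lufkin, Y. Wu and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[7] M. C. Tsakiris and L. Peng, "Homomorphic sensing," *ICML*, 2019.

[8] I. Dokmanić, "Permutations unlabeled beyond sampling unknown," *IEEE Signal Process. Lett.* 26, 2019.

[9] G. Elhami, A. Scholefield, B. Béjar Haro and M. Vetterli, "Unlabeled sensing: Reconstruction algorithm and theoretical guarantees," *ICASSP*, 2017.

[10] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7, 1987.

[11] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.* 261, 1982.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.* 37, 1962.

[13] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Trans. Inf. Theory* 59, 2013.

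[14] E. Petrank and R. M. Roth, "Is code equivalence easy to decide?" *IEEE Trans. Inf. Theory* 43, 1997.

[15] M. Bardet, A. Otmani and M. Saeed-Taha, "Permutation code equivalence is not harder than graph isomorphism when hulls are trivial," *ISIT*, 2019.

[16] L. Babai, "Graph isomorphism in quasipolynomial time," *STOC*, 2016.

[17] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM* 24, 1981.

[18] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.* 63, 2001.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.* 8, 2001.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
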